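# Minimax Tensor Completion from Cross Measurements without a Singular Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross scheme of Zhang (2019) recovers a tensor of low Tucker rank from one subtensor and a few fibers. Its noisy guarantee requires every signal singular value of the observed blocks to dominate the noise, and it does not show that extra measurements average the noise out. We remove both limitations. A spectral procedure attains Zhang's bounds with no singular value gap, for tensors of any order, and with the noise measured in smaller, rank-restricted norms. For cubic third-order tensors and independent noise, we then determine the minimax rate in the worst case over Cross designs, both with and without a gap. The two rates differ. For independent noise of unequal variances we find the difference up to constants, and an information-percolation argument shows that it persists for i.i.d. Gaussian noise. Finally, a random Cross design with $n$ entries estimates an incoherent $p\times p\times p$ tensor of rank $(r,r,r)$ with squared error of order $\sigma^2(r^3+pr)/n$ per entry. This holds in polynomial time, for $n$ from nearly linear in $p$ up to $p^2$, with no assumption on signal strength or condition number. No nonadaptive design has a better rate.

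## 1. Introduction

Large multiway arrays in imaging and scientific computing are often too expensive to measure in full. Tensor completion aims to reconstruct them from few entries by exploiting low rank. When the entries of a $p\times p\times p$ tensor are sampled uniformly, the standard polynomial-time methods use about $p^{3/2}$ of them, and there is evidence that this is necessary (Barak and Moitra, 2016). The rate-optimal method of Xia, Yuan and Zhang (2021) also assumes a strong signal.

A designed sample can be much smaller. Zhang (2019) proposed observing a subtensor, called the body, and a few complete fibers through it, called the arms. Without noise, this Cross scheme needs only as many entries as the model has parameters. The main noisy result, Theorem 2 of that paper, bounds the error by the total noise in the observed blocks, amplified by certain ratios $\lambda_t$ and $\xi_t$. It assumes that the smallest nonzero singular value of each block exceeds five times the spectral norm of its noise.

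Two questions remain. The first is whether the gap is needed: one weak component voids the guarantee, however little it contributes to the tensor. The second is what accuracy is possible under random noise. For a random Cross design and Gaussian noise of variance $\sigma^2$, the bound in Zhang's Theorem 4 is of order $\sigma^2$ per entry, no matter how many entries are observed.

This paper answers both. Theorem 1 strengthens Zhang's bound and drops the gap condition. To describe the results for random noise, consider rank $(r,r,r)$, a body of side $m$, and $g$ fibers per mode. Put $\Lambda=\lambda_1\lambda_2\lambda_3$. Under Gaussian noise, Zhang's bound on the squared error is of order
$$
\sigma^2\Lambda^2\Big\{m^3+\sum_t\xi_t^2\,g\,\big(m+p/\lambda_t^2\big)\Big\}.
$$
Theorems 2 and 3 show that the minimax rate is
$$
\sigma^2\Lambda^2\Big\{r^3+\sum_t\xi_t^2\,r\,\big(\varphi+p/\lambda_t^2\big)\Big\},
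$$
where $\varphi$ is given below.

| Noise | Gap assumed | $\varphi$ |
|---|---|---|
| i.i.d. Gaussian | yes | $r$ |
| independent sub-Gaussian | no | $m+\min\{g,r^2\}$ |
| i.i.d. Gaussian, with $g\asymp m$ and $r\gtrsim\log m$ | no | $m$, up to a factor $\log^4m$ |

Thus removing the gap costs nothing against adversarial noise, but it can cost a polynomial factor against random noise. For random Cross designs and incoherent tensors there is no such cost: Theorem 4 gives the parametric rate at every signal strength.

Several other works are closely related. Cai, Hamm, Huang and Needell (2021, Theorem 3.5) analyze the Cross formula in order $d$ under the name Fiber CUR. Their bound assumes a gap, uses the full Frobenius norms of the noise, and contains a factor $(9/4)^d$. For matrices, Hamm and Huang (2021) prove CUR perturbation bounds, and Park and Nakatsukasa (2025) study a regularized pseudoinverse. Huang (2026) derives the mean squared error of matrix CUR as the noise tends to zero at a fixed signal, so weak components do not arise. Wedge sampling (Luo, Ma, Stephan and Zhu, 2026) also completes tensors from nearly linearly many entries. Its sample size depends on the condition number, and its noisy guarantees assume a signal-to-noise condition. Ideas borrowed from other papers are credited where they are used.

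Section 2 describes the procedures, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the supplement.

## 2. Completion from Cross Measurements: Methodology

### 2.1 Notation and Preliminaries

Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min\{a,b\}$. For a matrix $Z$, the singular values are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, the pseudoinverse is $Z^\dagger$, and the spectral and Frobenius norms are $\|Z\|$ and $\|Z\|_F$. The notation $[A;J]$ stacks $A$ above $J$. All projections are orthogonal.

Bold letters denote tensors of order $d\ge2$. We write $\mathcal M_t$ for the mode-$t$ matricization and $\times_t$ for the mode product. The Tucker rank is the vector of the ranks of the matricizations. The Euclidean norm of a tensor is $\|\cdot\|_{\rm HS}$, and $\|\cdot\|_{\rm op}$ is its largest inner product with a rank-one tensor of unit norm.

We measure noise in the rank-restricted norms
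$$
\|Z\|_{(r)}=\Big(\sum_{i\le r}\sigma_i^2(Z)\Big)^{1/2},\qquad
\|\mathbf Z\|_{(\mathbf r)}=\max\{\langle \mathbf Z,\mathbf S\rangle:\ \operatorname{rank}(\mathbf S)\le \mathbf r,\ \|\mathbf S\|_{\rm HS}\le1\},
$$
where $\mathbf r=(r_1,\dots,r_d)$. These are at most $\|Z\|_F$ and $\|\mathbf Z\|_{\rm HS}$. The second equals the maximum of $\|\mathbf Z\times_{t=1}^dP_t\|_{\rm HS}$ over projections $P_t$ of rank at most $r_t$. Positive constants $c,C$ depend only on $d$ and may change from line to line.

### 2.2 Cross Measurements

Let $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_d}$. A Cross design consists of sets $\Omega_t\subseteq[p_t]$ of size $m_t$ and sets $\Xi_t\subseteq\prod_{s\ne t}\Omega_s$ of size $g_t$. We observe the following parts of $\mathbf Y=\mathbf X+\mathbf Z$:

- the *body* $\mathbf Y^B$, indexed by $\Omega_1\times\cdots\times\Omega_d$;
- the *arms* $Y_t^A\in\mathbb R^{p_t\times g_t}$, whose columns are the mode-$t$ fibers indexed by $\Xi_t$.

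The rows of $Y_t^A$ in $\Omega_t$ lie in the body and form the *joint* $Y_t^J$. The other rows form the *outer arm* $Y_t^O$. We use the same superscripts for $\mathbf Z$. The body, arms, joints and outer arms of $\mathbf X$ are denoted by $\mathbf B$, $A_t$, $J_t$ and $A_t^O$.

Put $R_t=A_tJ_t^\dagger$ and $W_t=J_t^\dagger\mathcal M_t(\mathbf B)$. For $r_t\le m_t\wedge g_t$, $\lambda_t,\xi_t\ge1$ and $0<\theta<1$, define
$$
\mathcal F_\theta=\big\{\mathbf X:\ \operatorname{rank}J_t=\operatorname{rank}\mathcal M_t(\mathbf X)\le r_t,\ \ \|R_t\|\le\theta\lambda_t,\ \ \|W_t\|\le\xi_t\ \text{ for all }t\big\}.
$$
Let $\Lambda=\prod_t\lambda_t$ and $\mathcal F=\mathcal F_{1/2}$. Membership in $\mathcal F$ is the hypothesis of Zhang's Theorem 2 with the gap conditions deleted. Every $\mathbf X\in\mathcal F_\theta$ satisfies
$$
A_t=R_tJ_t,\qquad \mathcal M_t(\mathbf B)=J_tW_t,\qquad \mathbf X=\mathbf B\times_{t=1}^dR_t. \tag{1}
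$$
The first two identities follow from the equality of ranks. The third is the noiseless Cross formula (Zhang, 2019, Theorem 1; Cai et al., 2021, Theorem 3.3).

### 2.3 Recovery Algorithm

Cai, Cai and Zhang (2016) and Zhang (2019) discard trailing singular directions until the ratio of arm to joint is at most $\lambda_t$. We keep their idea of bounding this ratio, but choose the directions by comparing the two blocks directly.

Given $\tilde A$ and $\tilde J$ with the same number of columns, let $Q$ project onto the span of the eigenvectors of $\lambda^2\tilde J^\top\tilde J-\tilde A^\top\tilde A$ with nonnegative eigenvalues. Define
$$
\operatorname{Trim}_\lambda(\tilde A,\tilde J)=\tilde AQ(\tilde JQ)^\dagger .
$$

**Algorithm 1.** The inputs are the measurements and $(r_t,\lambda_t)_{t\le d}$.

- **Step 1 (Denoising).** Let $P_t$ project onto the first $r_t$ right singular vectors of $[Y_t^A;\lambda_tY_t^J]$. Set $\tilde A_t=Y_t^AP_t$, $\tilde J_t=Y_t^JP_t$ and $\tilde{\mathbf B}=\mathbf Y^B$.
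- **Step 2 (Trimming).** Compute $\hat R_t=\operatorname{Trim}_{\lambda_t}(\tilde A_t,\tilde J_t)$.
- **Step 3 (Assembling).** Return $\hat{\mathbf X}=\tilde{\mathbf B}\times_{t=1}^d\hat R_t$.

Each mode needs one SVD, one symmetric eigendecomposition and one pseudoinverse.

### 2.4 Variants for Random Noise

The following variants change only Step 1.

**Variant L (least squares).** Let $\tilde{\mathbf B}$ be a closest tensor to $\mathbf Y^B$, in $\|\cdot\|_{\rm HS}$, of rank at most $\mathbf r$. Let $\tilde J_t$ be its joints, and let $P_t$ project onto the row space of $\tilde J_t$. The matrix $\tilde A_t$ has rows $\tilde J_t$ on $\Omega_t$ and rows $Y_t^OP_t$ elsewhere.

**Variant S (splitting).** Suppose the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma$ known. By the standard Gaussian splitting device, draw an independent copy $\mathbf G$ of the noise and form the independent data sets $\mathbf Y'=\mathbf Y+\mathbf G$ and $\mathbf Y''=\mathbf Y-\mathbf G$. Let $\hat U_t,\hat V_t$ contain the left and right singular vectors of $(Y')_t^J$ whose singular values exceed $\tau_t=2\sigma(\sqrt{m_t}+\sqrt{g_t})$. Set
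$$
\tilde{\mathbf B}=(\mathbf Y'')^B\times_{t=1}^d\hat U_t^\top,\qquad \tilde A_t=(Y'')_t^A\hat V_t,\qquad \tilde J_t=\hat U_t^\top(Y'')_t^J\hat V_t .
$$
Applying the Cross formula to projected blocks goes back to Zhang (2019, Section 6) and Zhang, Luo, Raskutti and Yuan (2020).

**Variant O (outer arms).** Run Algorithm 1 with $P_t$ computed from the first $r_t$ right singular vectors of $Y_t^O$.

Variants S and O run in polynomial time. We make no such claim for Variant L.

## 3. Theoretical Analysis

The first result places no condition on the noise.

**Theorem 1 (Upper bound without a gap).** *For every $\mathbf X\in\mathcal F_\theta$ and every $\mathbf Z$, Algorithm 1 satisfies*
$$
\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}\le\Lambda\|\mathbf Z^B\|_{(\mathbf r)}+\frac{7\Lambda}{1-\theta}\sum_{t=1}^d\xi_t\Big(\|Z_t^J\|_{(r_t)}+\frac{\|Z_t^A\|_{(r_t)}}{\lambda_t}\Big),
$$
$$
\|\hat{\mathbf X}-\mathbf X\|_{\rm op}\le\Lambda\|\mathbf Z^B\|_{\rm op}+\frac{6\Lambda}{1-\theta}\sum_{t=1}^d\xi_t\Big(\|Z_t^J\|+\frac{\|Z_t^A\|}{\lambda_t}\Big).
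$$

**Remark 1.** Take $d=3$, $\theta=1/2$ and $r_t=m_t\wedge g_t$. The algorithm then uses the same inputs as Zhang's, and both bounds of his Theorem 2 follow without the gap conditions. His Theorem 3, proved on a smaller class, shows that they remain minimax over norm balls of noise. A smaller upper bound $r_t$ on the rank improves the first inequality further.

**Remark 2.** If $\lambda_t=(1+1/d)\|R_t\|$, we may take $1/(1-\theta)=d+1$, and $\Lambda\le e\prod_t\|R_t\|$. With this tuning, no additional factor exponential in $d$ appears.

We turn to random noise. Let $\mathcal S$ be the class of noise laws with independent entries satisfying $\mathbb Ee^{uZ}\le e^{\sigma^2u^2/2}$ for all real $u$. Let $\mathcal N$ denote i.i.d. $N(0,\sigma^2)$ noise. Let $\mathcal F^{\rm gap}$ consist of those $\mathbf X\in\mathcal F$ for which every nonzero singular value of every $J_t$ is at least $5\sigma(\sqrt{m_t}+\sqrt{g_t})$. This is Zhang's condition on the joints, with the noise norm replaced by its typical size. For $\varphi=(\varphi_t)_{t\le d}$, write
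$$
\Psi(\varphi)=\sigma^2\Lambda^2\Big\{\prod_tr_t+\sum_t\xi_t^2r_t\Big(\varphi_t+\frac{p_t}{\lambda_t^2}\Big)\Big\}.
$$

**Theorem 2 (Random noise).** *The following hold for every Cross design.*

*(a) For $\mathbf X\in\mathcal F$ and noise in $\mathcal S$, Algorithm 1 satisfies $\mathbb E\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}^2\le C\Psi(\varphi)$ with $\varphi_t=m_t+g_t$.*

*(b) In the same setting, Variant L satisfies this bound with $\varphi_t=(\prod_sr_s+\sum_sm_sr_s)/r_t$.*

*(c) For $\mathbf X\in\mathcal F^{\rm gap}$ and noise $\mathcal N$, Variant S satisfies $\mathbb E[\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}^2\,1_{\mathcal E}]\le C\Psi(\mathbf r)$ for an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\sum_te^{-(m_t+g_t)/12}$.*

For the lower bounds, let $d=3$ and $(p_t,m_t,g_t,r_t)=(p,m,g,r)$ for all $t$. A scalar argument of $\Psi$ means that all $\varphi_t$ are equal. Given a tensor class and a noise class, consider the infimum of all $x$ for which some estimator has $\mathbb P(\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}^2>x)\le1/50$ uniformly over both classes. Let $\mathcal R$ be the maximum of this quantity over Cross designs of the given sizes. Zhang's lower bound is also a worst case over designs.

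**Theorem 3 (Minimax rates).** *There is an absolute constant $r_0$ such that the following holds. Suppose $r_0\le r\le m\wedge g$, $g\le m^2/2$, $p\ge2m$, $\lambda_t\ge4$ and $\xi_t\ge2$. Put $\mu=m\wedge g$. Then, with absolute constants,*

*(a) $\mathcal R(\mathcal F^{\rm gap},\mathcal N)\asymp\Psi(r)$;*

*(b) $\mathcal R(\mathcal F,\mathcal S)\asymp\Psi\big(m+(g\wedge r^2)\big)$;*

*(c) $c\,\Psi\big(\mu^{1-C/r}/\log^4\mu\big)\le\mathcal R(\mathcal F,\mathcal N)\le C\,\Psi\big(m+(g\wedge r^2)\big)$.*

**Remark 3.** By (b), Algorithm 1 is minimax over $\mathcal S$ whenever $g\lesssim m+r^2$. That lower bound uses only Gaussian noise with variances $\sigma^2/2$ and $\sigma^2$. By (c), when $g\asymp m$ and $r\gtrsim\log m$, knowing that the noise is i.i.d. Gaussian gains at most a factor $\log^4m$.

**Remark 4.** Fix a large $r$, and let $g=m$ and $\lambda_t^2\ge p$. The ratio $\mathcal R(\mathcal F,\mathcal N)/\mathcal R(\mathcal F^{\rm gap},\mathcal N)$ then grows polynomially in $m$. So the gap cannot be dropped from Theorem 2(c), whatever the estimator.

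Our last result concerns random designs. Call a tensor of rank $\mathbf r$ *$\rho$-incoherent* if, for each $t$, the left and right singular vector matrices in the compact SVD of $\mathcal M_t(\mathbf X)$ have squared row norms at most $\rho r_t/p_t$ and $\rho r_t/\prod_{s\ne t}p_s$, respectively. This is the incoherence condition of Zhang's Theorem 4.

**Theorem 4 (Random designs).** *Let $\mathbf X$ be $\rho$-incoherent of rank $\mathbf r$, and let $0<\delta<1$. Suppose the noise is in $\mathcal S$ and independent of the design.*

*(a) Choose the sets $\Omega_t$, and then the sets $\Xi_t$, uniformly at random. Assume $m_t\le p_t/2$, $g_t\le p_t$ and $m_t\wedge g_t\ge C\rho r_t\log(2r_t/\delta)$. With probability at least $1-\delta$ over the design, Variant O with $\lambda_t=3\sqrt{p_t/m_t}$ satisfies*
$$
\frac{\mathbb E\big[\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}^2\mid\text{design}\big]}{p_1\cdots p_d}\le C\sigma^2\Big(\prod_t\frac{r_t}{m_t}+\sum_t\frac{r_t}{g_t}\Big). \tag{2}
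$$

*(b) Let $d=3$, $p_t=p$, $r_t=r$ and $\kappa=\rho r\log(2r/\delta)$. If $C(\kappa^3+p\kappa)\le n\le p^2$, the design can be chosen to have at most $n$ entries and to make the right side of (2) at most $C\sigma^2(r^3+pr)/n$.*

*(c) In the setting of (b), let $\rho\ge5$ and let the noise be $\mathcal N$. For every nonadaptive design with at most $n$ entries, random or not, and every estimator, some $\rho$-incoherent $\mathbf X$ satisfies*
$$
\mathbb P\big(p^{-3}\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}^2\ge c\sigma^2(r^3+pr)/n\big)\ge1/25 .
$$

## 4. Discussion

The Cross design supports stable recovery at every signal strength, and its additional measurements reduce random noise at the rates above. The improved rates of Algorithm 1 use an upper bound on the rank, and Theorem 4 uses the rank itself.

Some questions remain open. For i.i.d. Gaussian noise without a gap, Theorem 3(c) leaves a logarithmic factor. It leaves a larger factor when $r$ is small or when $m$ and $g$ have different orders. When $g\gg m+r^2$, we do not know whether the rate in Theorem 3(b) is always attainable in polynomial time. Finally, Theorem 3 treats only cubic third-order tensors of rank above an absolute constant.

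# Supplement

## A. Proofs

Lemmas 4–7 are in Appendix B. Unless stated otherwise, $D_t=[\tilde A_t-A_t;\ \lambda_t(\tilde J_t-J_t)]$.

### A.1 Proof of Theorem 1

Apply Lemma 6 to $F=[A_t;\lambda_tJ_t]$, which has rank at most $r_t$, and to $H=[Z_t^A;\lambda_tZ_t^J]$. Since $D_t=(F+H)P_t-F$, we get
$$
\|D_t\|_F\le\sqrt5\big(\|Z_t^A\|_{(r_t)}+\lambda_t\|Z_t^J\|_{(r_t)}\big),\qquad \|D_t\|\le2\big(\|Z_t^A\|+\lambda_t\|Z_t^J\|\big).
$$
Both claims follow from (1) and Lemma 5, because $3\sqrt5<7$. $\square$

### A.2 Proof of Theorem 2

(a) Combine Theorem 1 with $\|Z\|_{(r)}^2\le r\|Z\|^2$, Lemma 7(i), and $\lambda_t,\xi_t\ge1$.

(b) Optimality of $\tilde{\mathbf B}$ gives $\|\tilde{\mathbf B}-\mathbf B\|_{\rm HS}^2\le2\langle\mathbf Z^B,\tilde{\mathbf B}-\mathbf B\rangle$. Hence $\|\tilde{\mathbf B}-\mathbf B\|_{\rm HS}\le2\|\mathbf Z^B\|_{(2\mathbf r)}$.

Since $\tilde J_t(I-P_t)=0$, we have $A_t(I-P_t)=R_t(J_t-\tilde J_t)(I-P_t)$. The outer rows of $\tilde A_t-A_t$ are $Z_t^OP_t-A_t^O(I-P_t)$. Therefore
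$$
\|D_t\|_F\le3\lambda_t\|\tilde{\mathbf B}-\mathbf B\|_{\rm HS}+\|Z_t^OP_t\|_F .
$$
The projection $P_t$ depends only on the body, so it is independent of $Z_t^O$. Thus $\mathbb E\|Z_t^OP_t\|_F^2\le\sigma^2p_tr_t$. Lemmas 5 and 7(i) give the claim.

(c) Let $\mathcal E$ be the event that the noise in $(Y')_t^J$ has spectral norm at most $\tau_t$ for every $t$. This noise has variance $2\sigma^2$. Lemma 7(ii), with $u=(\sqrt2-1)(\sqrt{m_t}+\sqrt{g_t})$, gives the bound on $\mathbb P(\mathcal E^c)$.

Condition on $\mathbf Y'$ and assume $\mathcal E$. Let $J_t=U_t\Sigma_tV_t^\top$ be a compact SVD of rank $k_t\le r_t$. Its singular values are at least $2.5\tau_t$. By Weyl's inequality, $\hat U_t$ and $\hat V_t$ have exactly $k_t$ columns, and $\|J_t(I-\hat V_t\hat V_t^\top)\|\le2\tau_t$. Hence $\|V_t^\top(I-\hat V_t\hat V_t^\top)\|\le4/5$, which gives $\sigma_{\min}(V_t^\top\hat V_t)\ge3/5$. In the same way, $\sigma_{\min}(\hat U_t^\top U_t)\ge3/5$.

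Define
$$
\mathbf B'=\mathbf B\times_{t=1}^d\hat U_t^\top,\qquad J_t'=\hat U_t^\top J_t\hat V_t,\qquad R_t'=R_tU_t(\hat U_t^\top U_t)^{-1}.
$$
The mode-$t$ fibers of $\mathbf B$ lie in the range of $U_t$, so $\mathbf X=\mathbf B'\times_{t=1}^dR_t'$. Also $R_t'J_t'=A_t\hat V_t$ and $\|R_t'\|\le5\lambda_t/6$. Finally, $\mathcal M_t(\mathbf B')=J_t'W_t'$ with
$$
W_t'=(V_t^\top\hat V_t)^{-1}V_t^\top W_t\bigotimes_{s\ne t}\hat U_s,\qquad\|W_t'\|\le5\xi_t/3 .
$$

Apply Lemma 5 to the primed objects with $\theta=5/6$. Since $\mathbf Y''$ is independent of $\mathbf Y'$, the errors $\tilde{\mathbf B}-\mathbf B'$, $\tilde J_t-J_t'$ and $\tilde A_t-A_t\hat V_t$ have conditional expected squared Euclidean norms $2\sigma^2\prod_tk_t$, $2\sigma^2k_t^2$ and $2\sigma^2p_tk_t$. This gives $C\Psi(\mathbf r)$. $\square$

### A.3 Proof of Theorem 3

The upper bounds follow from Theorem 2 and Markov's inequality, once $r_0$ is large. The lower bounds use three lemmas. The first is a form of Assouad's argument.

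**Lemma 1.** *Consider a joint law of a uniform $\varepsilon\in\{\pm1\}^N$, an auxiliary variable $\omega$, and data. Let $\mathcal G$ be an event determined by $(\varepsilon,\omega)$ with $\mathbb P(\mathcal G)\ge0.99$. Suppose that on $\mathcal G$, given $(\varepsilon,\omega)$, the data are distributed as the measurements of an admissible tensor $\mathbf X$ under an admissible noise law. Suppose also that on $\mathcal G$,*
$$
\varepsilon_j\big(\langle\mathbf X,\mathbf E_j\rangle-a_j\big)\ge\Delta>0\qquad(j\le N),
$$
*for fixed orthonormal tensors $\mathbf E_j$ and fixed numbers $a_j$. Assume that every guess of $\varepsilon$ from the data makes at least $N/10$ errors in expectation. Then every estimator has squared error at least $N\Delta^2/20$ with probability at least $1/25$, for some admissible tensor and noise law.*

*Proof.* Guess $\varepsilon_j$ by the sign of $\langle\hat{\mathbf X},\mathbf E_j\rangle-a_j$. The number of errors is at most $N$ and has mean at least $N/10$. It is therefore at least $N/20$ with probability at least $1/20$. On $\mathcal G$, each error contributes at least $\Delta^2$ to the loss. Subtract $\mathbb P(\mathcal G^c)$ and bound the average over $(\varepsilon,\omega)$ by the supremum. $\square$

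The second lemma embeds a matrix problem in $\mathcal F$. In that problem one must estimate $KJW$ from observations of $J$, $KJ$ and $JW$.

**Lemma 2.** *Let $a\le m/2$, $b\le g/2$, $q\le p/2$ and $k$ be positive integers. Assume either*

*(I) $b+k\le\lfloor r/4\rfloor^2$, or (II) $a\le g/2$ and $b+k\le m/2$.*

*There is a Cross design with the following property. Fix $T>0$. To any $J\in\mathbb R^{a\times b}$, $K\in\mathbb R^{q\times a}$ and $W\in\mathbb R^{b\times k}$ satisfying*
$$
\operatorname{rank}J\le r/2,\qquad\|K\|\le1,\qquad\|W\|\le1,\qquad\xi_1\|J\|_F\le T,
$$
*one can assign $\mathbf X\in\mathcal F$ such that:*

1. *The measured entries of $\mathbf X$ include the entries of $J$ and of $\lambda_1KJ/4$, once each and in fixed positions. All other measured entries depend only on $JW$ and $T$.*
2. *A fixed set of entries of $\mathbf X$ equals $(\Lambda\xi_1/128)KJW$.*
3. *In case (I), each nonzero singular value of a joint is either $T$ or a singular value of $J$.*

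*Proof.* Take $\Omega_t=[m]$ and $I_1=[a]$. In case (I), put $I_2=I_3=[\lfloor r/4\rfloor]$ and $\mathcal A=\{2,3\}$. In case (II), put $I_2=[b+k]$, $I_3=\{1\}$ and $\mathcal A=\{3\}$.

Let $\mathbf B^0$ be supported on $I_1\times I_2\times I_3$. Its first $b+k$ mode-1 fibers there are the columns of $[J,\ \xi_1JW/2]$, and its other fibers vanish. Then $\|\mathbf B^0\|_{\rm HS}\le T$, and every matricization of $\mathbf B^0$ has rank at most $r/2$. Let $\Xi_1^0$ index the columns of $J$. In case (II), let $\Xi_2^0=I_1\times I_3$. All other sets $\Xi_t^0$ are empty.

For each $t\in\mathcal A$ and $i\in I_t$, add to $\mathbf B^0$ one entry of value $T$, called an *anchor*. Its $t$-th coordinate is $i$. Each of its other coordinates lies outside the corresponding $I_s$ and is used by no other anchor. There are at most $r/2\le m/2$ anchors and $|I_s|\le m/2$, so this is possible. The resulting body $\mathbf B$ has rank at most $(r,r,r)$. A fiber through an anchor contains no other nonzero entry of $\mathbf B$.

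Let $\Xi_t$ contain $\Xi_t^0$ and the mode-$t$ fibers through all anchors. These number at most $g/2+r/2\le g$. Complete $\Xi_t$ to size $g$ with fibers outside $\prod_{s\ne t}I_s$; there are at least $3m^2/4$ such fibers.

Let $J_t^0$ consist of the fibers of $\mathbf B^0$ in $\Xi_t^0$, and let $Q_t$ project onto the $t$-th coordinates of the anchors. Then
$$
\mathcal M_t(\mathbf B)\mathcal M_t(\mathbf B)^\top=\mathcal M_t(\mathbf B^0)\mathcal M_t(\mathbf B^0)^\top+T^2Q_t,\qquad J_tJ_t^\top=J_t^0J_t^{0\top}+T^2Q_t .
$$
In the semidefinite order, the matrix $\mathcal M_t(\mathbf B^0)\mathcal M_t(\mathbf B^0)^\top$ is

- at most $T^2Q_t$ for $t\in\mathcal A$;
- at most $(1+\xi_1^2/4)J_1^0J_1^{0\top}$ for $t=1$;
- equal to $J_2^0J_2^{0\top}$ for $t=2$ in case (II).

In every case $\mathcal M_t(\mathbf B)\mathcal M_t(\mathbf B)^\top\preceq\xi_t^2J_tJ_t^\top$. Hence $J_t$ and $\mathcal M_t(\mathbf B)$ have the same rank, and $\|W_t\|\le\xi_t$. Property 3 follows from the formula for $J_tJ_t^\top$.

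Set $\mathbf X=\mathbf B\times_{t=1}^3[I_m;K_t]$, with the following matrices $K_t$, padded by zeros to size $(p-m)\times m$. Take $K_1=\lambda_1K/4$. For $t\in\mathcal A$, let $K_t$ be $\lambda_t/4$ times the matrix selecting the coordinates in $I_t$. In case (II), let $K_2$ be $\lambda_2/4$ times the matrix selecting the last $k$ coordinates of $I_2$.

The tensors $\mathbf X$ and $\mathbf B$ have the same rank, and $\|R_t\|\le(1+\lambda_t^2/16)^{1/2}\le\lambda_t/2$. Thus $\mathbf X\in\mathcal F$. The outer arms are $K_tJ_t$. The first is $\lambda_1KJ/4$ padded by zeros. The other two contain only fixed multiples of $T$ and, in case (II), of entries of $JW$. This proves property 1. Property 2 is read from the block $\mathbf B\times_{t=1}^3K_t$. $\square$

The third lemma shows that a sign is lost along a chain of weak rank-one blocks.

**Lemma 3.** *Let $\ell\ge2$. Consider a graph with $2\ell$ layers in which consecutive layers are completely joined. The end layers are single vertices $o$ and $*$, and every other layer has $\nu$ vertices. Let $x_*=1$, and put independent uniform signs $x_v$ on the other vertices. For each edge $e=uv$, observe $y_e=\alpha_ex_ux_v+z_e$, with independent $z_e\sim N(0,1)$. Suppose $\alpha_e^2=\gamma$ on edges meeting $o$ or $*$, and $\alpha_e^2=\gamma/\nu$ on the others, where $\gamma=\nu^{-1/(2\ell-1)}/8$. Then every guess of $x_o$ errs with probability at least $1/10$.*

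*Proof.* We use Theorem 2 of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Suppose all vertices carry independent uniform signs and the edge observations are conditionally independent. Suppose the channel on $e$ satisfies $I(\omega;\text{output})\le\eta_eI(\omega;\text{input})$ for every Markov chain $\omega\to\text{input}\to\text{output}$. The theorem then gives $I(x_o;x_*\mid y)\le\pi\log2$. Here $\pi$ is the probability that $o$ and $*$ are connected when each edge $e$ is kept independently with probability $\eta_e$.

We may take $\eta_e=\alpha_e^2$, by the following standard argument. Let $f_\pm$ be the densities of $N(\pm\alpha_e,1)$, and put $H^2=\int(\sqrt{f_+}-\sqrt{f_-})^2=2(1-e^{-\alpha_e^2/2})\le\alpha_e^2$. When the product $x_ux_v$ equals $1$ with probability $\beta$, let $h(\beta)$ be its entropy and $\iota(\beta)$ its mutual information with $y_e$. By Cauchy–Schwarz,
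$$
-\iota''(\beta)=\int\frac{(f_+-f_-)^2}{\beta f_++(1-\beta)f_-}\le\frac{H^2}{\beta(1-\beta)}=-H^2h''(\beta).
$$
So $H^2h-\iota$ is concave. Jensen's inequality gives $I(\omega;y_e)\le H^2I(\omega;x_ux_v)\le\alpha_e^2I(\omega;x_u,x_v)$.

A self-avoiding path from $o$ to $*$ has length $j\ge2\ell-1$. There are at most $\nu(2\nu)^{j-2}$ such paths of length $j$, and each is kept with probability $\gamma^2(\gamma/\nu)^{j-2}$. Thus
$$
\pi\le\frac\nu4\sum_{j\ge2\ell-1}(2\gamma)^j\le\frac\nu2(2\gamma)^{2\ell-1}\le\frac1{128}.
$$

Let $x_*$ be uniform too. Flipping all signs preserves the law of $y$. Therefore $I(x_o;y)=0$ and
$$
I(x_o;y\mid x_*=1)=I(x_o;y\mid x_*)=I(x_o;x_*\mid y)\le(\log2)/128 .
$$
Fano's inequality completes the proof. $\square$

We now bound $\mathcal R$ from below by each term of $\Psi$ separately. This suffices because there are only seven terms. By symmetry we treat mode 1. In every step $T$ is a sufficiently large fixed number, and the size conditions of Lemma 2 hold once $r_0$ is large. We use the fact that a uniform sign $\varepsilon$ cannot be guessed from $\sigma\varepsilon+N(0,\sigma^2)$ with error probability below $\Phi(-1)>1/10$, where $\Phi$ is the standard normal distribution function.

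*Step 1: the body.* Repeat the construction in the proof of Lemma 2 with $I_t=[h]$, $h=\lfloor r/6\rfloor$, $\mathcal A=\{1,2,3\}$, and all $\Xi_t^0$ empty. Now every $K_t$ is $\lambda_t/4$ times a selection matrix. Let $\mathbf B^0$ have independent uniform entries $\pm\sigma$ on $[h]^3$.

There are $3h\le r/2$ anchors, and the nonzero singular values of the joints equal $T$. Hence $\mathbf X\in\mathcal F^{\rm gap}$. Each entry of $\mathbf B^0$ is measured once, all other measured entries are fixed, and $\mathbf X$ contains the block $\Lambda\mathbf B^0/64$. Lemma 1 gives the lower bound $c\sigma^2\Lambda^2r^3$.

*Step 2: the arm.* Use case (I) with $a=b=k=\lfloor r/2\rfloor$ and $q=\lfloor p/2\rfloor$. For a uniform sign matrix $H$ and a large number $L$, set
$$
J=LI,\qquad W=I,\qquad K=4\sigma H/(\lambda_1L).
$$
Then $\mathbf X\in\mathcal F^{\rm gap}$. The only measured entries that vary are those of $\sigma H$, and $KJW=4\sigma H/\lambda_1$. Lemma 1 gives $c\sigma^2\Lambda^2\xi_1^2rp/\lambda_1^2$.

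*Step 3: the joint, with a gap.* Use case (I) with $a=b=q=k=\lfloor r/2\rfloor$. For a uniform sign matrix $H$, set
$$
J=LI+\sigma H,\qquad K=W=\tfrac L2J^{-1}.
$$
For large $L$, the matrices $K$ and $W$ are contractions and $\mathbf X\in\mathcal F^{\rm gap}$. The products $KJ$ and $JW$ do not depend on $H$, while $KJW=LI/4-\sigma H/4+O(1/L)$. Lemma 1 gives $c\sigma^2\Lambda^2\xi_1^2r^2$.

Steps 1–3 prove (a). They also supply the body and arm terms in (b) and (c).

*Step 4: the joint, with unequal variances.* Let $k=\lfloor r/1000\rfloor$ and $\nu=\lfloor m/4\rfloor$, so that $\nu\ge100k$. Let $G\in\mathbb R^{\nu\times k}$ have i.i.d. $N(0,\sigma^2/2)$ entries, and put $s=\sigma\sqrt\nu/8$. Let $\mathcal G$ be the event that all singular values of $G$ lie in $[4s,8s]$. By Lemma 7(ii) with $u=\sqrt\nu/10$, we have $\mathbb P(\mathcal G)\ge0.99$.

According to one uniform sign, take
$$
J_+=\begin{bmatrix}sI&sI\\0&G\end{bmatrix},\quad W_+=\begin{bmatrix}I\\0\end{bmatrix},\qquad\text{or}\qquad
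J_-=\begin{bmatrix}sI&sI\\G&0\end{bmatrix},\quad W_-=\begin{bmatrix}0\\I\end{bmatrix},
$$
together with $K_\pm=\pm[\,I/2,\ -sG^\dagger\,]$. On $\mathcal G$ we have $\|K_\pm\|\le1$, $\operatorname{rank}J_\pm=2k$, and
$$
K_\pm J_\pm=\tfrac s2[I,\,-I],\qquad J_\pm W_\pm=[sI;0],\qquad K_\pm J_\pm W_\pm=\pm\tfrac s2I .
$$

Apply case (I). Use independent Gaussian noise of variance $\sigma^2/2$ at the positions occupied by $G$, and of variance $\sigma^2$ elsewhere. Off $\mathcal G$, generate the data from $J_\pm$ and the same fixed values of $KJ$ and $JW$. For either sign, the lower block of the noisy $J_\pm$ has i.i.d. $N(0,\sigma^2)$ entries. The data are therefore independent of the sign.

Lemma 1 with $N=1$ and $\Delta=\Lambda\xi_1s\sqrt k/256$ gives $c\sigma^2\Lambda^2\xi_1^2r\nu$. This is the term with $\varphi=m$.

Next take $\nu=\lfloor(g\wedge\lfloor r/4\rfloor^2)/4\rfloor$, which is again at least $100k$. Replace $(J,K,W)$ by $(J^\top,W^\top,K^\top)$. Case (I) applies with $a=2k$ and $b=k+\nu$. The same argument gives the term with $\varphi=g\wedge r^2$. This proves (b).

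*Step 5: the joint, with i.i.d. noise.* For a small absolute constant $c_1$, put
$$
\ell=\lfloor c_1r\rfloor\wedge\lceil\log\mu\rceil,\qquad k=\lfloor c_1r/\ell\rfloor,\qquad\nu=\lfloor\mu/(4\ell)\rfloor .
$$
For large $r_0$, we have $\ell\ge2$, $\nu\ge\mu/(8\ell)$ and $c_1r/(2\ell)\le k\le8c_1\nu$.

Let $U_1=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_k)$ with uniform signs, and let $V_\ell=I_k$. Let $U_2,\dots,U_\ell,V_1,\dots,V_{\ell-1}$ be $\nu\times k$ matrices with uniform entries $\pm\nu^{-1/2}$. All signs are independent. Form the block diagonal matrices $U=\operatorname{diag}(U_i)$ and $V=\operatorname{diag}(V_i)$.

Let $\mathcal G$ be the event that $\sigma_{\min}(U)\ge1/2$ and $\sigma_{\min}(V)\ge1/2$. Choose $c_1$ small and then $r_0$ large. Lemma 7(ii) gives $\mathbb P(\mathcal G^c)\le4\ell e^{-c\nu}\le0.01$.

Let $\Gamma$ be the $\ell\times\ell$ matrix with $1$ on the diagonal, $-1$ on the subdiagonal, and zeros elsewhere. For the all-ones vector $\mathbf 1$, we have $\Gamma\mathbf 1=e_1$ and $\mathbf 1^\top\Gamma=e_\ell^\top$. With $\gamma$ as in Lemma 3, put $s=\sigma\sqrt{\gamma\nu}$ and
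$$
J=sU(\Gamma\otimes I_k)V^\top,\qquad K=\frac{(\mathbf 1^\top\otimes I_k)U^\dagger}{2\sqrt\ell},\qquad W=\frac{(V^\top)^\dagger(\mathbf 1\otimes I_k)U_1}{2\sqrt\ell}.
$$
On $\mathcal G$, both $K$ and $W$ are contractions. Since $V_\ell=U_1^2=I_k$, we also have on $\mathcal G$
$$
KJ=\frac{s}{2\sqrt\ell}[0,\ I_k],\qquad JW=\frac{s}{2\sqrt\ell}[I_k;0],\qquad KJW=\frac{s}{4\ell}U_1 .
$$
Moreover $\operatorname{rank}J\le k\ell\le r/2$ and $a=b=k+(\ell-1)\nu\le\mu/4$. So case (II) applies. Off $\mathcal G$, generate the data as in Step 4. Only the noisy copy of $J$ carries information about the signs.

Fix $j\le k$, and reveal every column of every $U_i$ and $V_i$ except the $j$-th. This can only help in guessing $\varepsilon_j$. Subtract the contribution of the revealed columns from the noisy $J$. Discard the blocks where $\Gamma$ vanishes, which contain only independent noise. Divide each remaining block by $\sigma$ times the corresponding entry of $\Gamma$.

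The result is exactly the experiment of Lemma 3. Its layers are the $j$-th columns of $U_1,V_1,U_2,\dots,U_\ell,V_\ell$, and $x_o=\varepsilon_j$. Hence every guess of $\varepsilon_j$ errs with probability at least $1/10$. Lemma 1 with $N=k$ and $\Delta=\Lambda\xi_1s/(512\ell)$ gives
$$
\mathcal R(\mathcal F,\mathcal N)\ge c\sigma^2\Lambda^2\xi_1^2\,\frac{k\,\nu^{1-1/(2\ell-1)}}{\ell^2}\ge c\sigma^2\Lambda^2\xi_1^2\,\frac{r\,\mu^{1-1/\ell}}{\ell^4}.
$$
Finally, $\mu^{-1/\ell}\ge e^{-1}\mu^{-2/(c_1r)}$ and $\ell\le2\log\mu$. This proves (c). $\square$

### A.4 Proof of Theorem 4

(a) We first control the design, along the lines of Zhang (2019, Lemma 2). Let $\mathcal M_t(\mathbf X)=U_t\Sigma_tV_t^\top$ be a compact SVD, and put $m_{-t}=\prod_{s\ne t}m_s$. Write $U_{t,\Omega}$ and $V_{t,\Omega}$ for the rows indexed by $\Omega_t$ and by $\prod_{s\ne t}\Omega_s$.

By Lemma 7(iii), with probability at least $1-\delta/2$, the squared singular values of every $U_{t,\Omega}$ lie in $[m_t/(2p_t),\,3m_t/(2p_t)]$. Condition on such sets $\Omega_t$.

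The matrix $V_t$ equals $\bigotimes_{s\ne t}U_s$ times a matrix with orthonormal columns. Hence $\sigma_{\min}^2(V_{t,\Omega})\ge\prod_{s\ne t}m_s/(2p_s)$. It follows that $\bar V_t=V_{t,\Omega}(V_{t,\Omega}^\top V_{t,\Omega})^{-1/2}$ is an orthonormal basis of the row space of $\mathcal M_t(\mathbf B)$, with squared row norms at most $2^{d-1}\rho r_t/m_{-t}$.

Apply Lemma 7(iii) again. With probability at least $1-\delta/2$, the rows of each $\bar V_t$ in $\Xi_t$ have smallest squared singular value at least $g_t/(2m_{-t})$. On both events,
$$
\operatorname{rank}J_t=r_t,\qquad\|R_t\|^2=\|U_{t,\Omega}^\dagger\|^2\le\frac{2p_t}{m_t}\le\frac{\lambda_t^2}4,\qquad\|W_t\|^2\le\xi_t^2:=\frac{2m_{-t}}{g_t}.
$$

Fix such a design. For every vector $x$, we have $\|J_tx\|^2\le\frac{3m_t}{2p_t}\|A_tx\|^2\le\frac34\|A_tx\|^2$. Consequently $\lambda_t\|J_tx\|\le4\|A_tx\|$ and $\|A_tx\|\le2\|A_t^Ox\|$. Lemma 6 gives $\|A_t^O(I-P_t)\|_F\le2\|Z_t^O\|_{(r_t)}$. Therefore
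$$
\|D_t\|_F\le\|Z_t^AP_t\|_F+\lambda_t\|Z_t^JP_t\|_F+5\|A_t(I-P_t)\|_F\le21\|Z_t^A\|_{(r_t)}+\lambda_t\|Z_t^JP_t\|_F .
$$
The projection $P_t$ is independent of $Z_t^J$, so $\lambda_t^2\,\mathbb E\|Z_t^JP_t\|_F^2\le9\sigma^2p_tr_t$. Since $g_t\le p_t$, Lemma 7(i) gives $\mathbb E\|D_t\|_F^2\le C\sigma^2p_tr_t$. By Lemmas 5 and 7(i),
$$
\mathbb E\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}^2\le C\sigma^2\prod_t\frac{p_t}{m_t}\cdot\Big(\prod_tr_t+\sum_tm_tr_t+\sum_t\frac{m_{-t}m_tr_t}{g_t}\Big).
$$
This implies (2), because $g_t\le m_{-t}$.

(b) Take $m=\lfloor(n/2)^{1/3}\rfloor$ and $g=\lfloor n/(6p)\rfloor$. The design has at most $m^3+3pg\le n$ entries. For large $C$, the assumed range of $n$ gives $g\le m^2$ and all the hypotheses of (a). Substituting in (2) gives the bound.

(c) Partition $[p]$ into $r$ classes of size at least $p/(2r)$, labeled by $\chi:[p]\to\mathbb Z/r\mathbb Z$. Define
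$$
\mathbf X^0_{ijk}=1\{\chi(i)+\chi(j)+\chi(k)=0\}.
$$
This tensor has rank $(r,r,r)$. In each mode, the column and row spaces are spanned by indicators of disjoint sets of sizes at least $p/(2r)$ and $p^2/(4r)$, respectively. So $\mathbf X^0$ is $4$-incoherent.

Partition $[p]^3$ into $N$ cells in one of two ways. Use the value of $(\chi(i),\chi(j),\chi(k))$, so that $N=r^3$, or the value of $(i,\chi(j)+\chi(k))$, so that $N=pr$. In both cases every cell has at least $p^3/(8N)$ elements. Also, $\mathbf X^0$ is constant on cells, and every tensor that is constant on cells has rank at most $(r,r,r)$.

Form $\mathbf X$ by adding $\varepsilon_v\sigma\sqrt{N/n}$ to $L\mathbf X^0$ on cell $v$. As $L\to\infty$, its singular subspaces converge to those of $\mathbf X^0$. Thus for large $L$, all these tensors have rank $(r,r,r)$ and are $5$-incoherent.

If cell $v$ is sampled $n_v$ times, the best guess of $\varepsilon_v$ errs with probability $\Phi(-\sqrt{n_vN/n})$. This is convex and decreasing in $n_v$, and $\sum_vn_v\le n$. Its average over the cells is therefore at least $\Phi(-1)$, for every realization of the design.

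Apply Lemma 1 to the normalized cell indicators, with $\Delta^2=\sigma^2p^3/(8n)$. Choosing the partition with the larger $N$ proves the claim. $\square$

## B. Technical Lemmas

**Lemma 4 (Trimming).** *Let $A=RJ$ with $\|R\|\le\theta\lambda$ and $0<\theta<1$. For any $\tilde A,\tilde J$ of the same sizes as $A,J$, put $\hat R=\operatorname{Trim}_\lambda(\tilde A,\tilde J)$ and $D=[\tilde A-A;\ \lambda(\tilde J-J)]$. Then $\|\hat R\|\le\lambda$, $\operatorname{rank}\hat R\le\operatorname{rank}\tilde J$, and*
$$
|(\hat R-R)J|\le\frac3{1-\theta}|D|,
$$
*where $|\cdot|$ is either the spectral or the Frobenius norm.*

**Lemma 5 (Assembling).** *Let $\mathbf X,\mathbf B,A_t,J_t,R_t,W_t$ be any arrays satisfying (1), with $\|R_t\|\le\theta\lambda_t$ and $\|W_t\|\le\xi_t$. Apply Steps 2 and 3 of Algorithm 1 to any $\tilde{\mathbf B},\tilde A_t,\tilde J_t$ of matching sizes with $\operatorname{rank}\tilde J_t\le r_t$. Then*
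$$
\|\hat{\mathbf X}-\mathbf X\|_{\rm HS}\le\Lambda\|\tilde{\mathbf B}-\mathbf B\|_{(\mathbf r)}+\frac{3\Lambda}{1-\theta}\sum_t\frac{\xi_t}{\lambda_t}\|D_t\|_F .
$$
*The same holds with both tensor norms replaced by $\|\cdot\|_{\rm op}$ and $\|D_t\|_F$ replaced by $\|D_t\|$.*

The next lemma is due to Luo, Han and Zhang (2021). We include its short proof.

**Lemma 6 (Truncated SVD).** *Let $\operatorname{rank}F\le r$, and let $P$ project onto the first $r$ right singular vectors of $F+H$. Then*
$$
\|F(I-P)\|_F\le2\|H\|_{(r)},\qquad\|(F+H)P-F\|_F\le\sqrt5\|H\|_{(r)},\qquad\|(F+H)P-F\|\le2\|H\|.
$$

**Lemma 7 (Standard probability bounds).**

*(i) For noise in $\mathcal S$, an $a\times b$ noise matrix satisfies $\mathbb E\|Z\|^2\le C\sigma^2(a+b)$. Also $\mathbb E\|\mathbf Z^B\|_{(2\mathbf r)}^2\le C\sigma^2(\prod_tr_t+\sum_tm_tr_t)$.*

*(ii) For an $a\times b$ standard Gaussian matrix with $a\ge b$ and any $u>0$, each of the events $\sigma_1>\sqrt a+\sqrt b+u$ and $\sigma_b<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$. For an $a\times b$ matrix of independent uniform signs with $b\le ca$, we have $\mathbb P(\sigma_b<\sqrt a/2)\le2e^{-ca}$.*

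*(iii) Let $U\in\mathbb R^{p\times r}$ have orthonormal columns and squared row norms at most $\rho r/p$. Choose $m$ rows uniformly without replacement. With probability at least $1-2re^{-m/(10\rho r)}$, all $r$ squared singular values of the resulting matrix lie in $[m/(2p),\,3m/(2p)]$.*

### B.1 Proofs of Technical Lemmas

**Proof of Lemma 4.** For $x$ in the range of $Q$, we have $\|\tilde Ax\|\le\lambda\|\tilde Jx\|$. Thus $\ker(\tilde JQ)\subseteq\ker(\tilde AQ)$, which gives $\hat R\tilde JQ=\tilde AQ$. The same inequality gives
$$
\|\hat Ry\|\le\lambda\|\tilde JQ(\tilde JQ)^\dagger y\|\le\lambda\|y\|
$$
for every $y$. The rank bound is immediate.

Let $E=\tilde A-R\tilde J=[I,\,-R/\lambda]D$, so that $|E|\le\sqrt{1+\theta^2}\,|D|$. For $x$ in the range of $I-Q$,
$$
\lambda\|\tilde Jx\|\le\|\tilde Ax\|\le\theta\lambda\|\tilde Jx\|+\|Ex\| .
$$
Hence $\lambda|\tilde J(I-Q)|\le|E|/(1-\theta)$. Now write
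$$
(\hat R-R)J=EQ+(\hat R-R)\tilde J(I-Q)-(\hat R-R)(\tilde J-J).
$$
Using $\|\hat R-R\|\le(1+\theta)\lambda$, we obtain
$$
|(\hat R-R)J|\le\frac{2|E|}{1-\theta}+(1+\theta)|D|\le\frac{2\sqrt{1+\theta^2}+1-\theta^2}{1-\theta}|D|\le\frac{3|D|}{1-\theta}.\qquad\square
$$

**Proof of Lemma 5.** By telescoping,
$$
\hat{\mathbf X}-\mathbf X=(\tilde{\mathbf B}-\mathbf B)\times_{t=1}^d\hat R_t+\sum_{t=1}^d\mathbf B\times_{s<t}\hat R_s\times_t(\hat R_t-R_t)\times_{s>t}R_s .
$$
A mode product increases $\|\cdot\|_{\rm HS}$ or $\|\cdot\|_{\rm op}$ by a factor of at most the spectral norm of the matrix. By Lemma 4, $\hat R_t$ has norm at most $\lambda_t$, and its row space has dimension at most $r_t$. Inserting the projections onto these row spaces bounds the first term.

In the $t$-th summand, the modes other than $t$ contribute a factor of at most $\Lambda/\lambda_t$. The remaining tensor has mode-$t$ matricization $(\hat R_t-R_t)J_tW_t$, which is bounded by Lemma 4. For the operator norm, use also $\|\mathbf S\|_{\rm op}\le\|\mathcal M_t(\mathbf S)\|$. $\square$

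**Proof of Lemma 6.** Put $S=(F+H)(I-P)$. Weyl's inequality gives $\sigma_i(S)=\sigma_{r+i}(F+H)\le\sigma_i(H)$. The matrix $F(I-P)=S-H(I-P)$ has rank at most $r$. Its Frobenius norm therefore equals its $\|\cdot\|_{(r)}$ norm, which is at most $2\|H\|_{(r)}$.

Next, $(F+H)P-F=HP-F(I-P)$. The two terms are orthogonal and $\|HP\|_F\le\|H\|_{(r)}$, which gives the second bound. The same matrix equals $H-S$, which gives the third. $\square$

**Proof of Lemma 7.** The matrix bound in (i) follows from Vershynin (2018, Theorem 4.4.5). The unit-norm tensors of size $m_1\times\cdots\times m_d$ and rank at most $\mathbf k$ have an $\epsilon$-net of size at most $(3(d+1)/\epsilon)^{\prod_tk_t+\sum_tm_tk_t}$ (Rauhut, Schneider and Stojanac, 2017). Take $k_t=(2r_t)\wedge m_t$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) then gives the tensor bound.

The Gaussian bounds in (ii) are Theorem II.13 of Davidson and Szarek (2001). The bound for sign matrices follows from Vershynin (2018, Theorem 4.6.1).

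Part (iii) is the matrix Chernoff inequality for sampling without replacement (Tropp, 2011, Theorem 2.2), applied to the outer products of the rows of $U$ with relative deviation $1/2$. $\square$
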